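\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mnorm}[1]{\|#1\|_{\mathrm{m}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Fast Neural Kernel Embeddings at Any Depth}
\author{Claude}
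\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace embeddings make it possible to learn with the Neural Tangent Kernel (NTK) without forming its kernel matrix. For homogeneous dual kernels, Han et al.\ (2022) gave an oblivious embedding whose dimension and runtime carry a factor $\poly(q^L)$, where $L$ is the depth and $q$ is the degree of a polynomial approximating the dual kernel. This is near-optimal only for constant depth and very smooth dual kernels, which excludes ReLU. We replace $\poly(q^L)$ by $\poly(\log(qL))$. For $n$ points whose kernel matrix has statistical dimension $s_\lambda$, our oblivious feature map has dimension $\tO(s_\lambda/\varepsilon^2)$, runs in time $\tO(\nnz(X)/\varepsilon+ns_\lambda/\varepsilon^2)$, and gives a $(1\pm\varepsilon)$ spectral approximation with probability $0.99$. A variant for dense data succeeds with high probability. The result covers ReLU networks of any depth. It follows from an embedding of the degree-$p$ polynomial kernel whose cost is polylogarithmic in $p$, where earlier sketches are polynomial in $p$. The same embedding handles the Gaussian and Laplace kernels with polylogarithmic dependence on the radius of the dataset.
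\end{abstract}

\section{Introduction}

An infinitely wide neural network is described by two kernels, the Neural Network Gaussian Process (NNGP) kernel~\cite{lee} and the Neural Tangent Kernel (NTK)~\cite{jacot}. On a dataset $X\in\R^{d\times n}$, writing down either kernel matrix $K$ already takes quadratic time. One therefore looks for a low-dimensional feature map $\psi$ such that $\hK=\psi(X)^\top\psi(X)$ is an \emph{$(\varepsilon,\lambda)$-spectral approximation} of $K$:
\begin{equation}\label{eq:spectral}
(1-\varepsilon)(K+\lambda I)\preceq \hK+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
\end{equation}
The map is \emph{oblivious} if it is drawn without looking at the data. The goal is a dimension close to the statistical dimension $s_\lambda=\tr(K(K+\lambda I)^{-1})$ and a runtime close to $\nnz(X)+ns_\lambda$, the size of the input plus the size of the output.

Han, Zandieh, Lee, Novak, Xiao and Karbasi~\cite[Theorem 4]{han} reach this goal for homogeneous dual kernels up to a factor $\varepsilon^{-2}\poly(q^L,\log n)$. Here $L$ is the depth, and $q$ is the degree needed to approximate the dual kernel and its derivative within $1/\poly(n)$. Two gaps remain. First, the cost is exponential in the depth. Second, it is polynomial in $q$, and ReLU needs $q=\poly(n)$, so the bound is not useful for ReLU even with one hidden layer. The second gap comes from the underlying tool: existing sketches of the tensor power $x^{\otimes p}$ pay a power of $p$.

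In this work we close both gaps. The algorithm computes tensor powers by repeated squaring and rescales the sketch to unit length after each squaring. The rescaling makes the map nonlinear, but it stops errors from being raised to the $p$-th power. Our contributions are the following.
\begin{itemize}
\item {\bf Stability of high-degree kernels}: We bound the spectral effect that sketching and renormalizing the data has on the kernel $\inner{x,y}^r$. The bound does not grow with $r$ (Theorem~\ref{thm:stability}).
\item {\bf Dot-product kernels}: Every degree-$P$ polynomial with non-negative coefficients has an oblivious embedding whose dimension and runtime are polylogarithmic in $P$ (Theorem~\ref{thm:dot}).
\item {\bf Neural kernels}: We reduce the factor $\poly(q^L)$ of~\cite{han} to $\poly(\log(qL))$ (Theorem~\ref{thm:ntk}). This holds in input-sparsity time with any constant success probability, and in time $\tO(nd+ns_\lambda/\varepsilon^2)$ with high probability. It applies to ReLU (Corollary~\ref{cor:relu}).
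\item {\bf Radial kernels}: The same bounds hold for the Gaussian and Laplace kernels on datasets of polynomial radius, in any dimension (Corollary~\ref{cor:radial}).
\end{itemize}

\subsection{Related Work}

Ahle et al.~\cite{ahle} gave the first oblivious embedding of the degree-$p$ polynomial kernel with cost polynomial in $p$, and the embedding of~\cite{han} is built on it. The closest algorithm to ours is that of Song et al.~\cite{song}, from which we take the idea of repeated squaring. They do not renormalize, so each step needs accuracy about $\varepsilon/p$, and their runtime is $\tO(nd+p^2n^2/\varepsilon^2)$. Beretta and Musco~\cite{beretta} recently obtained a near-linear dependence on the subspace dimension for Khatri--Rao sketches, with a bound exponential in the tensor order.

For the ReLU NTK, Zandieh et al.~\cite{zandieh} proved entrywise guarantees at every depth. Their spectral guarantee is for two-layer networks, with a number of features that grows with $n/\lambda$. Data-dependent methods do reach dimension $\tO(s_\lambda)$, but more slowly. Nystr\"om sampling~\cite{musco} spends $s_\lambda\cdot\nnz(X)$ time on kernel evaluations. Leverage score sampling of tensor products~\cite{wz} spends $\poly(p)\cdot s_\lambda^2n$, with $p=\poly(n/\lambda)$ for the ReLU NTK. Table~\ref{tab:compare} compares the bounds.

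For the Gaussian kernel, oblivious embeddings of dimension near $s_\lambda$ were known with polynomial dependence on the radius~\cite{ahle}, or for one-dimensional data~\cite{erdelyi}. Kapralov et al.~\cite{kapralov} point out that the method of~\cite{ahle} does not extend to the Laplace kernel. Mahabadi et al.~\cite{mahabadi} recently removed the radius from the analysis of fast Fourier features. Their guarantee concerns individual kernel entries rather than \eqref{eq:spectral}.

\begin{table}[t]
\centering
\caption{Spectral approximation with constant $\varepsilon$ and constant success probability. Logarithmic factors are omitted, including those in $p$, $q$ and $L$.}\label{tab:compare}
\vspace{0.1in}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & Kernel & Oblivious & Dimension & Runtime\\
\midrule
\cite{ahle} & degree-$p$ polynomial & yes & $p^4s_\lambda$ & $p^5(\nnz(X)+ns_\lambda)$\\
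\cite{song} & degree-$p$ polynomial & yes & $n$ & $nd+p^2n^2$\\
\cite{wz} & two-layer ReLU NTK & no & $s_\lambda$ & $nd+\poly(n/\lambda)\,s_\lambda^2n$\\
\cite{han} & depth-$L$ homogeneous NTK & yes & $\poly(q^L)\,s_\lambda$ & $\poly(q^L)(\nnz(X)+ns_\lambda)$\\
This work & all of the above & yes & $s_\lambda$ & $\nnz(X)+ns_\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{v}_A=(v^\top Av)^{1/2}$, and $\inner{A,B}=\tr(A^\top B)$. We set $\overline{x}=x/\norm{x}$ and $\overline{0}=e_1$. The entrywise product is $\odot$, the entrywise power is $G^{\odot r}$, and $J$ is the all-ones matrix. The principal submatrix on an index set $T$ is $K_T$. A \emph{correlation matrix} is a Gram matrix of unit vectors. A polynomial is \emph{positive} if its coefficients are non-negative, and $\norm{f}_\infty$ is the maximum of $|f|$ on $[-1,1]$. The letters $C,c$ denote positive absolute constants. Runtimes count arithmetic operations on real numbers.

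\paragraph{Distortion.}
For positive semidefinite $K,\hK$ and $\eta>0$, let $\dist_\eta(K,\hK)$ be the least $z\ge0$ with
\begin{equation}\label{eq:dist}
(1-z)_+^2\,(K+\eta I)\preceq\hK+\eta I\preceq(1+z)^2(K+\eta I),
\end{equation}
where $a_+=\max(a,0)$. We use four elementary facts. The second uses the Schur product theorem, and the fourth uses Weyl's inequality.
\begin{enumerate}
\item[(D1)] $1+\dist_\eta(K_0,K_2)\le(1+\dist_\eta(K_0,K_1))(1+\dist_\eta(K_1,K_2))$.
\item[(D2)] The distortion does not increase if we increase $\eta$, pass to principal submatrices, or multiply both matrices entrywise by the same correlation matrix.
\item[(D3)] $\dist_\eta(K,\hK)^2\le1+\tr(\hK)/\eta$.
\item[(D4)] Let $K,K'\succeq0$ be $n\times n$, let $\varepsilon\le 1$, and let $\norm{K-K'}\le\lambda/(4N)$ with $N\ge\max(n,1/\varepsilon)$. Then $s_\lambda(K')\le s_\lambda(K)+1$, and an $(\varepsilon/2,\lambda)$-spectral approximation of $K'$ is an $(\varepsilon,\lambda)$-spectral approximation of $K$.
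\end{enumerate}

\paragraph{Homogeneous neural kernels.}
Following~\cite{han}, a dual kernel is \emph{homogeneous} if it equals $\norm{x}\norm{y}\,\kappa(\inner{\overline x,\overline y})$ for a positive definite $\kappa$. As there, we assume that $\kappa$ and $\kappa'$ map $[-1,1]$ into $[-1,1]$. The depth-$L$ NTK is then $\norm{x}\norm{y}\,F_\kappa(\inner{\overline x,\overline y})$, where
\begin{equation}\label{eq:ntk}
F_\kappa(t)=\sum_{h=0}^{L}\kappa^{\circ h}(t)\prod_{i=h}^{L-1}\kappa'\big(\kappa^{\circ i}(t)\big)
\end{equation}
and $\kappa^{\circ h}$ is the $h$-fold composition. The NNGP kernel keeps only the summand $h=L$.

\begin{defn}[Approximant]\label{def:approx}
A positive polynomial $\tk$ with $\tk(1),\tk'(1)\le1$ is a \emph{$(\nu,L)$-approximant} of $\kappa$ if $\gamma:=L\norm{\tk-\kappa}_\infty\le\nu$, and $|\tk'(a)-\kappa'(b)|\le\nu$ for all $a,b\in[-1,1]$ with $|a-b|\le\gamma$.
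\end{defn}

With $\nu=1/\poly(n)$ this is an explicit form of conditions (1) and (2) of~\cite[Theorem 4]{han}. The bounds at $t=1$ are arranged by dividing their polynomial by $1+1/\poly(n)$.

\section{Stability of High-Degree Kernels}

Suppose that $S$ preserves squared norms on the span of the data within $1\pm\varepsilon$. The Schur product theorem shows that it preserves the kernel matrix of $\inner{x,y}^r$ within $(1\pm\varepsilon)^r$, which is useful only if $\varepsilon=O(1/r)$. If the sketched points are renormalized, the dependence on $r$ disappears.

\begin{theorem}[Stability under Normalized Sketches]\label{thm:stability}
Let $u_1,\dots,u_k$ be unit vectors with Gram matrix $G$. Let $\eta\in(0,1/4]$ and $\ell\ge\log_2(k/\eta)$, and let $r\ge C\ell^3$ be an integer. There are at most $2k^2$ symmetric matrices $B_l$, with $\sum_l\norm{B_l}_F^2\le k$, that have the following property.

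Let $S$ be any matrix such that $E=S^\top S-I$ satisfies $|z^\top Ez|\le\varepsilon\norm{z}^2$ on the span of the $u_i$, where $\varepsilon\le c\,\ell^{-3}$. Then the Gram matrix $\hG$ of the vectors $\overline{Su_i}$ satisfies
\begin{equation}\label{eq:stability}
\dist_\eta\big(G^{\odot r},\hG^{\odot r}\big)\le C\ell^3\Big(\varepsilon+\Big(\sum_l\inner{E,B_l}^2\Big)^{1/2}\Big)+\eta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stability}. The matrices $B_l$ do not depend on $S$. For our sketches with $m$ rows, $\inner{E,B}$ has size about $\norm{B}_F/\sqrt m$, so the right-hand side is about $\ell^3\sqrt{k/m}+\eta$.

The proof uses the fact that $\inner{x,y}^r$ is negligible unless $x$ is within distance about $r^{-1/2}$ of $\pm y$. We reduce to caps of about this radius. On such a cap, normalization cancels the constant and linear parts of the error. What remains has order $\varepsilon\ell^3/r$ in a norm that is submultiplicative for entrywise products, so it can be raised to the $r$-th power.

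\section{Approximating Neural Kernels via Repeated Squaring}

\paragraph{Subspace embedding for dot-product kernels.}
Algorithm~\ref{alg:power} embeds one monomial $\inner{x,y}^p$. It uses a subsampled randomized Hadamard transform $\Pi$ and a product sketch $Q$, for which $Q(z\otimes z')\in\R^m$ costs $O(m\log m)$ operations. Both are defined in Appendix~\ref{app:sketch}. Every use of $Q$ is an independent copy, and the same copies serve all inputs. The threshold $r_0$ is polylogarithmic.

\begin{algorithm}[t]
\caption{Normalized Repeated Squaring}\label{alg:power}
\begin{algorithmic}[1]
\STATE {\bf input}: unit vector $u$, degree $p\ge1$, sketching dimension $m$, threshold $r_0$
\STATE $y\gets\Pi u$, \ $r\gets p$, \ $\mathcal{Z}\gets$ empty list
\STATE {\bf if} $p\ge r_0$ {\bf then} $y\gets\overline y$\label{line:first}
\WHILE{$r\ge2r_0$}
\STATE {\bf if} $r$ is odd {\bf then} append $y$ to $\mathcal Z$
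\STATE $y\gets\overline{Q(y\otimes y)}$, \ $r\gets\lfloor r/2\rfloor$\label{line:square}
\ENDWHILE
\STATE append $r$ copies of $y$ to $\mathcal Z$
\STATE {\bf while} $|\mathcal Z|\ge2$ {\bf do} replace the first two vectors $z,z'$ of $\mathcal Z$ by $Q(z\otimes z')$\label{line:merge}
\STATE {\bf return} the vector left in $\mathcal Z$
\end{algorithmic}
\end{algorithm}

A general positive polynomial is first replaced by one with polylogarithmically many terms, and the embeddings of these terms are concatenated. To obtain a dimension governed by $s_\lambda$, we show that it suffices to analyze subsets of $\tO(s_\lambda)$ points. The subsets appear only in the analysis.

\begin{theorem}[Dot-Product Kernel Embedding]\label{thm:dot}
Let $f$ be a positive polynomial of degree at most $P$, where $P\ge1$. Let $w:\R^d\to\R$, $\varepsilon,\delta\in(0,1/2)$, $\lambda>0$, $s\ge1$ and $N\ge\max(s,1/\varepsilon,1/\delta)$. There is an oblivious random map $\psi$ of dimension $\tO(s/\varepsilon^2)$ with the following property. Let $X=[x_1,\dots,x_n]$ and $K_{ij}=w(x_i)w(x_j)f(\inner{\overline{x_i},\overline{x_j}})$. If $s_\lambda(K)\le s$ and $\max(n,\tr(K)/\lambda)\le N$, then \eqref{eq:spectral} holds with probability at least $1-\delta$. The map can be chosen so that, given the values $w(x_i)$, the matrix $\psi(X)$ is computed within any one of the following times:
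\begin{enumerate}
\item[\rm(a)] $\tO\big(\varepsilon^{-1}\nnz(X)+\varepsilon^{-2}\delta^{-1}ns\big)$;
\item[\rm(b)] $\tO\big(nd+\varepsilon^{-2}ns\big)$;
\item[\rm(c)] $\tO\big(P\varepsilon^{-1}\nnz(X)+P^2\varepsilon^{-2}ns\big)$.
\end{enumerate}
Here $\tO$ hides a fixed power of $\log(NP)$, and in case {\rm(b)} of $\log(NPd)$. Preprocessing $f$ takes $\tO(1)$ operations per nonzero coefficient.
\end{theorem}

The proof is in Appendix~\ref{app:dot}. The choice $f(t)=t^p$ and $w(x)=\norm{x}^p$ gives the polynomial kernel.

\paragraph{Subspace embedding for homogeneous dual kernels.}
We can now state the main result.

\begin{theorem}[Homogeneous NTK Embedding at Any Depth]\label{thm:ntk}
Let $L\ge1$, $\varepsilon,\delta\in(0,1/2)$, $\lambda>0$, $s\ge1$ and $N\ge\max(s,L+1,1/\varepsilon,1/\delta)$. Suppose that $\kappa$ has an $(N^{-4}/10,L)$-approximant of degree at most $q$, where $q\ge1$. There is an oblivious random map $\psi$ of dimension
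\[
\varepsilon^{-2}s\cdot\poly(\log(Nq))
\]
with the following property. Let $K$ be the depth-$L$ NTK matrix of $X\in\R^{d\times n}$. If $s_\lambda(K)\le s$ and $\max(n,\norm{X}_F^2/\lambda)\le N$, then with probability at least $1-\delta$,
\[
(1-\varepsilon)(K+\lambda I)\preceq\psi(X)^\top\psi(X)+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
\]
The map can be chosen so that $\psi(X)$ is computed within $\poly(\log(Nq))$ times any one of
\begin{enumerate}
\item[\rm(a)] $\varepsilon^{-1}\nnz(X)+\varepsilon^{-2}\delta^{-1}ns$;
\item[\rm(b)] $nd+\varepsilon^{-2}ns$, provided that $N\ge d$;
\item[\rm(c)] $qL\,\varepsilon^{-1}\nnz(X)+(qL)^2\varepsilon^{-2}ns$.
\end{enumerate}
Preprocessing the approximant does not involve $X$ and takes $\poly(q,L,\log N)$ operations. The same statements hold for the NNGP kernel.
\end{theorem}

The proof, and those of the two corollaries below, are in Appendix~\ref{app:ntk}. The setting of~\cite{han} is $N=\poly(n)$. Case (c) keeps their success probability $1-1/\poly(n)$ and their dependence on $\nnz(X)$. It lowers $\poly(q^L)$ to $\poly(\log(qL))$ in the dimension and to $(qL)^2$ in the runtime. Cases (a) and (b) remove the powers of $q$ and $L$ from the runtime as well. This allows $q=\poly(N)$, so very little smoothness is needed.

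\begin{corollary}[ReLU and Other Dual Kernels]\label{cor:relu}
Fix $\kappa(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $\kappa(1),\kappa'(1)\le1$, and suppose that $\kappa'$ is H\"older continuous on $[-1,1]$. Then Theorem~\ref{thm:ntk} applies with $q=N^{O(1)}$. In particular, it applies to the ReLU dual kernel $\kappa(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)$~\cite{cho}, to those of leaky ReLU and the absolute value scaled to have $\kappa(1)=1$, and to the normalized Gaussian $\kappa(t)=e^{t-1}$. For these examples, preprocessing in cases {\rm(a)} and {\rm(b)} takes $\poly(L,\log N)$ operations.
\end{corollary}

\begin{corollary}[Radial Kernels]\label{cor:radial}
The dimension bound and the runtimes {\rm(a)} and {\rm(b)} of Theorem~\ref{thm:dot} hold, with $P=N^{O(1)}$, for the kernels $e^{-\norm{x-y}^2/2}$ and $e^{-\norm{x-y}}$ on datasets with $\max_i\norm{x_i}\le N$.
\end{corollary}

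\section{Discussion}

Once the dual kernel has been preprocessed, depth and smoothness affect the cost of embedding a homogeneous neural kernel only through logarithms. One trade-off remains. The second term of runtime (a) contains $1/\delta$, and we do not have a single map that combines input-sparsity time, failure probability $1/\poly(n)$ and polylogarithmic dependence on $qL$. Our logarithmic factors are large and have not been optimized, and we report no experiments. We also leave open a spectral guarantee of this kind for the convolutional NTK.

\appendix

\section{Sketching Preliminaries}\label{app:sketch}

For a random matrix $S$, put $E=S^\top S-I$. We need two properties, with parameters $k\ge1$ and $\varepsilon,\delta_0\in(0,1/2)$.
\begin{enumerate}
\item[(R1)] For each fixed subspace of dimension at most $k$, with probability at least $1-\delta_0$ we have $|z^\top Ez|\le\varepsilon\norm z^2$ on that subspace.
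\item[(R2)] For each fixed symmetric $B$, with probability at least $1-\delta_0$ we have $|\inner{E,B}|\le\varepsilon\norm B_F/\sqrt k$.
\end{enumerate}

\paragraph{Sparse sketch.}
Split $m_0$ rows into $\zeta$ equal blocks. Independently for each column and each block, place one entry $\pm\zeta^{-1/2}$ with a uniform sign at a uniform position. Applying this matrix to $x$ takes $O(\zeta\nnz(x)+m_0)$ operations, and columns can be drawn when first needed. By~\cite[Theorem 3.2]{cdd}, for $k>10$ it satisfies (R1) whenever $m_0\ge C(k+\Lambda)/\varepsilon^2$ and $\zeta\ge C(\Lambda^2/\varepsilon+\Lambda^3)$, where $\Lambda=\log(k/(\varepsilon\delta_0))$. The diagonal of $E$ is zero, and the entries above it are centered and uncorrelated with variance $1/m_0$. Hence, for symmetric $B$,
\begin{equation}\label{eq:second}
\E\inner{E,B}^2\le2\norm B_F^2/m_0 .
\end{equation}

\paragraph{Hadamard sketches.}
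Pad all dimensions to powers of two. Let $h_i$ denote the rows of the $\pm1$ Hadamard matrix of the relevant size, and let $\sigma,\sigma'$ be independent vectors of random signs. The matrix $\Pi\in\R^{m\times d}$ has rows $m^{-1/2}\sigma\odot h_i$ for $m$ independent uniform indices $i\in[d]$. For $i,j\in[m]$, put $s_{ij}=(\sigma\odot h_i)\otimes(\sigma'\odot h_j)$. The matrix $Q\in\R^{m\times m^2}$ has rows $m^{-1/2}s_{i\pi(i)}$, where $\pi$ is a uniform permutation. This is the TensorSRHT of~\cite{ahle} with a permutation in place of independent indices. The permutation makes the partial traces of $B$ cancel in (R2). The fast Hadamard transform computes $\Pi u$ in time $O(d\log d+m)$ and $Q(z\otimes z')$ in time $O(m\log m)$.

\begin{lemma}\label{lem:hadamard}
Both $\Pi$ and $Q$ satisfy {\rm(R1)} and {\rm(R2)} if $m\ge Ck\Lambda^5/\varepsilon^2$, where $\Lambda=\log(2dmk/\delta_0)$.
\end{lemma}

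\begin{proof}
We use two standard inequalities. First, a polynomial of degree $e\le4$ in independent signs exceeds $C\log^{e/2}(2/\beta)$ times its $L^2$ norm in absolute value with probability at most $\beta$~\cite[Theorem 9.23]{odonnell}. Second, the Bernstein bound
\[
\Pr[\norm Z\ge t]\le2k\exp\big(-ct^2/(v+Rt)\big)
\]
holds in two cases, for symmetric $k\times k$ summands of norm at most $R$. It holds for $Z=\sum_iA_i$ with independent centered $A_i$ and $v=\norm{\sum_i\E A_i^2}$~\cite[Theorem 6.6.1]{tropp}. It also holds for $Z=\sum_iA_{i\pi(i)}$, where $(A_{ij})$ is a fixed $m\times m$ array with sum zero and $v=\frac1m\norm{\sum_{ij}A_{ij}^2}$~\cite[Corollary 10.3]{mackey}.

Consider $Q$. For (R1), let the columns of $U$ be an orthonormal basis of the subspace and put $z_{ij}=U^\top s_{ij}$. Each coordinate of $z_{ij}$ has degree $2$ and $L^2$ norm $1$. So with probability at least $1-\delta_0/2$, we have $\norm{z_{ij}}^2=O(k\Lambda^2)$ for all $i,j$. Fix such signs. The average of $z_{ij}z_{ij}^\top$ over $i,j$ is $I$. The array $A_{ij}=(z_{ij}z_{ij}^\top-I)/m$ therefore has sum zero and $R,v=O(k\Lambda^2/m)$, and (R1) follows.

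For (R2), expand
\[
s_{ij}^\top Bs_{ij}=\sum_{a,b,a',b'}B_{(a,a'),(b,b')}\,\sigma_a\sigma_b\sigma'_{a'}\sigma'_{b'}\,h_{ia}h_{ib}h_{ja'}h_{jb'} .
\]
The terms with $a=b$ and $a'=b'$ add up to $\tr B$. A term with $a\ne b$ and $a'=b'$ does not depend on $j$ and sums to zero over $i$. It thus contributes nothing to the sum over the pairs $(i,\pi(i))$. The same holds if $a=b$ and $a'\ne b'$. Let $\chi_{ij}$ be the sum of the remaining terms. Then $\inner{E,B}=\frac1m\sum_i\chi_{i\pi(i)}$ and $\sum_{ij}\chi_{ij}=0$. Each monomial of $\chi_{ij}$ collects four entries of $B$, so $\chi_{ij}$ has $L^2$ norm at most $2\norm B_F$. With probability at least $1-\delta_0/2$, all $|\chi_{ij}|$ are $O(\Lambda^2\norm B_F)$. The scalar Bernstein bound then gives $|\inner{E,B}|=O(\Lambda^{5/2}\norm B_F/\sqrt m)$ with probability at least $1-\delta_0/2$.

For $\Pi$, apply the independent case in the same way to $U^\top s_is_i^\top U-I$ and $s_i^\top Bs_i-\tr B$, where $s_i=\sigma\odot h_i$. Both average to zero over $i\in[d]$, and the latter has degree $2$ and $L^2$ norm at most $\sqrt2\norm B_F$.
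\end{proof}

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Throughout this section, put
\[
b=\lfloor r/2\rfloor,\qquad a=r-b,\qquad\rho=300\,\ell^3/r,\qquad\theta=14\rho .
\]
Note that $\ell\ge2$ and $r\theta=O(\ell^3)$. We take $C$ so large that $\theta\le1/10$. We take $c$ so small that $\varepsilon$ and $r\theta\varepsilon$ are below the absolute constants required in what follows.

\subsection{Properties of Multipliers}

Fix a positive definite matrix $A$ indexed by a set $V$, and let $\varphi_i$ be the columns of $A^{1/2}$. They form a basis of $\R^V$. For a family $\xi=(\xi_i)_{i\in V}$ of scalars or vectors, define a linear map and two norms by
\[
\sT_\xi\varphi_i=\xi_i\otimes\varphi_i,\qquad\mu(\xi)=\norm{\sT_\xi},\qquad\mu_F(\xi)=\norm{\sT_\xi}_F .
\]
If $M_{ij}=\inner{\xi_i,\xi'_j}$, then
\begin{equation}\label{eq:form}
v^\top(M\odot A)v=\inner{\sT_\xi A^{1/2}v,\ \sT_{\xi'}A^{1/2}v}.
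\end{equation}
In particular, $\mu(\xi)^2$ is the least $t$ with $(\inner{\xi_i,\xi_j})_{ij}\odot A\preceq tA$. Operations on families act index by index. Composing or stacking the maps $\sT$ gives
\begin{gather*}
\mu(\xi\otimes\xi')\le\mu(\xi)\mu(\xi'),\qquad\mu_F(\xi\otimes\xi')\le\mu(\xi)\mu_F(\xi'),\\
\mu(\xi\oplus\xi')^2\le\mu(\xi)^2+\mu(\xi')^2,\qquad\mu(Z\xi)\le\norm Z\mu(\xi),\qquad\norm{\xi_i}\le\mu(\xi),
\end{gather*}
where $Z$ is any matrix. The constant family has $\mu(1)=1$ and $\mu_F(1)=\sqrt{|V|}$.

For $M\in\R^{V\times V}$ define
\[
\mnorm M=\inf\{\mu(\xi)\mu(\xi'):M_{ij}=\inner{\xi_i,\xi_j'}\text{ for all }i,j\}.
\]
This is the classical factorization norm of Schur multipliers~\cite{paulsen}, adapted to $A$. Direct sums of balanced factorizations give the triangle inequality, and tensor products give $\mnorm{M\odot M'}\le\mnorm M\mnorm{M'}$. Also $|M_{ij}|\le\mnorm M$ and $\mnorm J=1$. We may therefore apply power series entrywise and bound them term by term in this norm.

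\begin{lemma}\label{lem:mult}
For every vector $v$ and every scalar family $f$,
\[
|v^\top(M\odot A)v|\le\mnorm M\norm v_A^2\qquad\text{and}\qquad\mu_F\big((M_{ii}f_i)_i\big)\le\mnorm M\,\mu_F(f).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:form}. For the second, let $M_{ij}=\inner{\xi_i,\xi'_j}$, and let $\xi^t$ and $\xi'^t$ be the families of $t$-th coordinates. The map associated with $(M_{ii}f_i)_i$ is $\sum_t\sT_{\xi^tf}\,\sT_{\xi'^t}$. This is a block row times a block column. The row has Frobenius norm $\mu_F(\xi\otimes f)\le\mu(\xi)\mu_F(f)$, and the column has operator norm $\mu(\xi')$.
\end{proof}

\subsection{Stability on a Cap}

Call $V\subseteq[k]$ a \emph{cap} if one of its vectors, denoted $u_0$, satisfies the following. Each $u_i$ with $i\in V$ can be written as
\[
u_i=\alpha_i(u_0+y_i),\qquad y_i\perp u_0,\qquad\norm{y_i}^2\le\rho .
\]
Then $\alpha_i^2=1/(1+\norm{y_i}^2)$, and $\alpha_i$ may be negative. With $Y_{ij}=\inner{y_i,y_j}$, we have $G_{ij}=\alpha_i\alpha_j(1+Y_{ij})\ne0$. So we can define
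\[
\Gamma_{ij}=\hG_{ij}^{\,r}/G_{ij}^{\,b}\qquad(i,j\in V).
\]

\begin{lemma}\label{lem:cap}
Let $V$ be a cap and let $A=G_V^{\odot a}+\eta I$. There is a linear map $\cL_V$ from symmetric matrices to $\R^{V\times V}$, independent of $S$ and with squared Hilbert--Schmidt norm at most $|V|/2$, such that $\Gamma+\eta I$ is positive definite on $V$ and, for all $v\in\R^V$,
\[
\big|\,\norm v_{\Gamma+\eta I}-\norm v_A\big|\le O(\ell^3)\,\big(\varepsilon+\norm{\cL_V(E)}_F\big)\,\norm v_A .
\]
\end{lemma}

\begin{proof}
All multiplier norms are taken with respect to $A$.

\emph{Step 1: $\mu(y)^2\le\theta$.} Let $D=\diag(\alpha_i^a)$ and $Z_j=DY^{\odot j}D\succeq0$. Then
\[
G_V^{\odot a}=\sum_j\binom ajZ_j,\qquad Y\odot G_V^{\odot a}=\sum_j\binom ajZ_{j+1}.
\]
Put $j_0=\lceil6a\rho\rceil$, so that $\ell\le j_0\le7a\rho\le a/2$. For $j<j_0$ we have $\binom aj=\frac{j+1}{a-j}\binom a{j+1}\le\theta\binom a{j+1}$. The terms with $j\ge j_0$ in the second sum have total trace
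\[
\sum_{i\in V}\norm{y_i}^2\Pr\big[\mathrm{Bin}(a,\alpha_i^2\norm{y_i}^2)\ge j_0\big]\le k\rho\,(ea\rho/j_0)^{j_0}\le k\rho\,2^{-\ell}\le\rho\eta .
\]
Since also $Y\odot\eta I\preceq\rho\eta I$, we get $Y\odot A\preceq\theta G_V^{\odot a}+2\rho\eta I\preceq\theta A$.

\emph{Step 2: factoring the error.} Define
\[
\gamma=1+u_0^\top Eu_0,\qquad\beta_i=u_0^\top Ey_i/\gamma,\qquad Y^E_{ij}=y_i^\top Ey_j .
\]
The vectors $u_0$ and $y_i$ lie in the span of the data, and the compression of $E$ to that span has norm at most $\varepsilon$. By Step 1,
\begin{equation}\label{eq:sizes}
|\gamma-1|\le\varepsilon,\quad\mnorm Y\le\theta,\quad\mnorm{Y^E}\le\varepsilon\theta,\quad\mnorm{\beta\mathbf 1^\top}=\mnorm{\mathbf 1\beta^\top}\le2\varepsilon\sqrt\theta .
\end{equation}
Let $\omega_i$ be the part of $u_i^\top Eu_i$ that remains after removing the constant and linear terms:
\begin{equation}\label{eq:omega}
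\omega_i=u_i^\top Eu_i-u_0^\top Eu_0-2u_0^\top Ey_i=\frac{Y^E_{ii}-Y_{ii}\,(u_0^\top Eu_0+2u_0^\top Ey_i)}{1+Y_{ii}} .
\end{equation}
Put $h_i=\omega_i/(\gamma(1+2\beta_i))$. Then
\[
\norm{Su_i}^2=\gamma(1+2\beta_i)(1+h_i),\qquad\inner{Su_i,Su_j}=\alpha_i\alpha_j\big(\gamma(1+\beta_i+\beta_j)+Y_{ij}+Y_{ij}^E\big).
\]
It follows that
\[
\frac{\hG_{ij}}{G_{ij}}=\frac{M_{ij}}{\sqrt{(1+h_i)(1+h_j)}},\qquad M_{ij}=\frac{1+\beta_i+\beta_j+(Y_{ij}+Y^E_{ij})/\gamma}{(1+Y_{ij})\sqrt{(1+2\beta_i)(1+2\beta_j)}} .
\]
Let $g_i=(1+h_i)^{-r/2}$. Since $\hG_{ii}=G_{ii}=1$, we have $g_i^2M_{ii}^r=1$, and therefore
\begin{equation}\label{eq:factor}
\Gamma+\eta I=\diag(g)\,(M^{\odot r}\odot A)\,\diag(g).
\end{equation}

\emph{Step 3: the factor $M$.} Expand the square roots and use \eqref{eq:sizes}. The numerator and the denominator of $M$ each equal $J+Y+\beta\mathbf 1^\top+\mathbf 1\beta^\top$ up to an error of $\mathrm m$-norm $O(\varepsilon\theta)$. The denominator is within $1/2$ of $J$, so its entrywise inverse has $\mathrm m$-norm at most $2$. Thus $\mnorm{M-J}=O(\varepsilon\theta)$, and
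\begin{equation}\label{eq:M}
\mnorm{M^{\odot r}-J}\le(1+O(\varepsilon\theta))^r-1=O(r\theta\varepsilon)\le1/2 .
\end{equation}

\emph{Step 4: the factor $g$.} By \eqref{eq:sizes} and \eqref{eq:omega}, $h$ is the diagonal of the matrix
\[
H_{ij}=\frac{Y^E_{ij}-Y_{ij}(\gamma-1+2\gamma\beta_i)}{\gamma(1+2\beta_i)(1+Y_{ij})},\qquad\text{and}\qquad\mnorm H=O(\varepsilon\theta)\le1/r .
\]
The coefficient of $z^j$ in $\Phi(z)=((1+z)^{-r/2}-1)/z$ is at most $(r/2)^{j+1}$ in absolute value. So $\Phi$ applied entrywise to $H$ has $\mathrm m$-norm at most $r$. We have $g_i-1=\Phi(h_i)\,\omega_i/(\gamma(1+2\beta_i))$, and the second bound of Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:g}
\mu(g-1)\le\mu_F(g-1)\le O(r)\,\mu_F(\omega).
\end{equation}

\emph{Step 5: the map $\cL_V$.} By \eqref{eq:omega}, $\omega_i=\inner{E,\Omega_i}$, where
\[
\Omega_i=\alpha_i^2\,y_iy_i^\top-\alpha_i^2\norm{y_i}^2\big(u_0u_0^\top+u_0y_i^\top+y_iu_0^\top\big).
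\]
Set $\cL_V(E)=\sT_\omega/(12\theta)$. This map is linear in $E$ and has Hilbert--Schmidt norm $\mu_F(\Omega)/(12\theta)$. Apply Lemma~\ref{lem:mult} with $f=1$ to the matrices with entries $1/(1+Y_{ij})$ and $Y_{ij}/(1+Y_{ij})$. This gives $\mu_F(\alpha^2)\le2\sqrt{|V|}$ and $\mu_F(\alpha^2\norm y^2)\le2\theta\sqrt{|V|}$. Each further tensor factor $y$ costs at most $\sqrt\theta$, so
\[
\mu_F(\Omega)\le2\theta\sqrt{|V|}+2\theta\sqrt{|V|}\,(1+2\sqrt\theta)\le8\theta\sqrt{|V|}.
\]
This proves the bound on $\cL_V$.

Finally, \eqref{eq:factor}, \eqref{eq:M} and Lemma~\ref{lem:mult} show that $\Gamma+\eta I$ is positive definite and that $\norm v_{\Gamma+\eta I}=(1\pm O(r\theta\varepsilon))\norm{g\odot v}_A$. By \eqref{eq:g},
\[
\norm{g\odot v-v}_A\le\mu(g-1)\norm v_A\le O(r\theta)\,\norm{\cL_V(E)}_F\,\norm v_A .
\]
Since $r\theta=O(\ell^3)$ and $r\theta\varepsilon=O(1)$, the lemma follows.
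\end{proof}

\subsection{From Caps to the Sphere}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Give $[k]$ the pseudometric
\[
\mathsf d(i,j)=(1-G_{ij}^2)^{1/2}=\norm{u_iu_i^\top-u_ju_j^\top}_F/\sqrt2 .
\]
Put $R=(72\ell/r)^{1/2}$. A \emph{ball} is a set $\{j:\mathsf d(i,j)\le R\}$ with $i\in[k]$.

\emph{A cover by caps.} We use the region growing procedure of Awerbuch and Peleg~\cite{ap}. Initially all balls are unmarked. Let $U$ be an unmarked ball, and let $V$ be the union of the unmarked balls that meet $U$. While $|V|>2|U|$, set $U\gets V$ and recompute $V$. Then output $V$, mark the balls contained in it, and start again if an unmarked ball is left.

Every ball lies in an output set. The final sets $U$ of different rounds are disjoint, because each is a union of balls unmarked at that time and every ball meeting it gets marked. Hence $\sum_V|V|\le2k$. A round has at most $\log_2k\le\ell-2$ growth steps, so $V$ lies within distance $(2\log_2k+3)R\le2\ell R$ of the center $u_0$ of its first ball. A point at distance $\mathsf d$ from $u_0$ has $\norm{y_i}^2=\mathsf d^2/(1-\mathsf d^2)$, and $(2\ell R)^2=288\ell^3/r$. So every output set is a cap.

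Let the $B_l$ represent the coordinates of all the maps $\cL_V$, so that $\sum_l\inner{E,B_l}^2=\sum_V\norm{\cL_V(E)}_F^2$. There are $\sum_V|V|^2\le2k^2$ of them, and $\sum_l\norm{B_l}_F^2\le k$. The entry $\Gamma_{ij}$ does not depend on the cap containing $i$ and $j$. Set $\Gamma_{ij}=0$ if no output cap contains both. By Lemma~\ref{lem:cap}, there is a number $z=O(\ell^3)\big(\varepsilon+(\sum_l\inner{E,B_l}^2)^{1/2}\big)$ such that
\begin{equation}\label{eq:local}
(1-z)_+^2\,v^\top(G^{\odot a}+\eta I)v\le v^\top(\Gamma+\eta I)v\le(1+z)^2\,v^\top(G^{\odot a}+\eta I)v
\end{equation}
for every $v$ supported on a ball. Positive definiteness on caps also shows that all entries of $\Gamma+\eta I$ are at most $1+\eta\le2$ in absolute value.

\emph{Localizing $G^{\odot b}$.} Let $\chi_i=\prod_{t=1}^b\inner{w_t,u_i}$ for independent standard Gaussian vectors $w_t$. Then $\E\chi\chi^\top=G^{\odot b}$. For $t=G_{ij}$,
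\[
\E|\inner{w_1,u_i}\inner{w_1,u_j}|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)\le\tfrac2\pi+\big(1-\tfrac2\pi\big)t^2\le1-\tfrac13\mathsf d(i,j)^2 .
\]
The first inequality holds because the function is even, has non-negative Taylor coefficients, and equals $1$ at $t=1$. Let $\chi'$ agree with $\chi$ on the ball around an index that maximizes $|\chi_i|$, and vanish elsewhere. Then $\norm{\chi-\chi'}^2\le\sum_{\mathsf d(i,j)>R}|\chi_i\chi_j|$. Since $b\ge r/3$,
\[
\E\norm{\chi-\chi'}^2\le k^2e^{-bR^2/3}\le k^2e^{-8\ell}.
\]
By Cauchy--Schwarz, $W=\E\chi'\chi'^\top$ is entrywise within $2ke^{-4\ell}$ of $G^{\odot b}$. Apply \eqref{eq:local} to $\chi'\odot v$ and take expectations. This gives
\begin{equation}\label{eq:global}
(1-z)_+^2\,W\odot(G^{\odot a}+\eta I)\preceq W\odot(\Gamma+\eta I)\preceq(1+z)^2\,W\odot(G^{\odot a}+\eta I).
\end{equation}

\emph{Removing $W$.} We claim that $W\odot(G^{\odot a}+\eta I)$ and $W\odot(\Gamma+\eta I)$ are entrywise within $4ke^{-4\ell}$ of $G^{\odot r}+\eta I$ and $\hG^{\odot r}+\eta I$, respectively. For a pair in a common output cap, this follows from the bound on $W-G^{\odot b}$. Any other pair has $W_{ij}=0$ and $\mathsf d(i,j)>R$. For such a pair,
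\[
1-\hG_{ij}^2=\min_{t\in\R}\frac{\norm{S(u_i-tu_j)}^2}{\norm{Su_i}^2}\ge\frac{1-\varepsilon}{1+\varepsilon}\,(1-G_{ij}^2)\ge\frac{R^2}2 ,
\]
so $|G_{ij}|^r$ and $|\hG_{ij}|^r$ are at most $e^{-18\ell}$. This proves the claim.

Both errors have operator norm at most $4k^2e^{-4\ell}\le\eta^3$. Since $G^{\odot r}+\eta I$ and $\hG^{\odot r}+\eta I$ dominate $\eta I$, the errors are relative errors of at most $\eta^2$. As $(1+\eta^2)/(1-\eta^2)\le(1+\eta)^2$, \eqref{eq:global} yields $\dist_\eta(G^{\odot r},\hG^{\odot r})\le(1+z)(1+\eta)-1\le2z+\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dot}}\label{app:dot}

\subsection{One Monomial on a Small Set}

\begin{lemma}\label{lem:monomial}
Let $k>10$, $p\ge1$ and $\varepsilon,\delta,\eta\in(0,1/4]$. There is a random map $\phi_p$ from the unit sphere of $\R^d$ to $\R^m$, with $m=\tO(k/\varepsilon^2)$ and $\norm{\phi_p(u)}\le2$ for all $u$, such that the following holds. If at most $k$ fixed unit vectors have Gram matrix $G$ and their images have Gram matrix $\hK$, then
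\[
\E\big(\dist_\eta(G^{\odot p},\hK)-\varepsilon\big)_+^2\le\delta\varepsilon^2 .
\]
The time to compute $\phi_p(u)$ can be made any one of
\[
\text{\rm(a)}\ \ \tO\Big(\frac{\nnz(u)}\varepsilon+\frac k{\varepsilon^2\delta}\Big),\qquad\text{\rm(b)}\ \ \tO\Big(d+\frac k{\varepsilon^2}\Big),\qquad\text{\rm(c)}\ \ \tO\Big(\frac{p\nnz(u)}\varepsilon+\frac{p^2k}{\varepsilon^2}\Big).
\]
Here $\tO$ hides powers of $\log(kp/(\varepsilon\delta\eta))$, and in case {\rm(b)} also of $\log d$.
\end{lemma}

\begin{proof}
By (D2) we may assume that $\eta\le\varepsilon/(100\log_2(2p))$. Put $\ell=\log_2(k/\eta)$ and $r_0=\lceil C\ell^3\rceil$, with $C$ from Theorem~\ref{thm:stability}. Put $\varepsilon_0=c'\varepsilon/(\ell^3\log_2(2p))$ for a small constant $c'$. In all three cases, a final output of norm greater than $2$ is replaced by $0$. By (D3), the squared distortion is then at most $5k/\eta$. We may thus discard events of total probability $\delta\varepsilon^2\eta/(10k)$, at a cost of $\delta\varepsilon^2/2$ in the expectation. We take the failure parameter $\delta_0$ of every sketch to be an inverse polynomial in $kp/(\varepsilon\delta\eta)$, small enough for the union bounds below.

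\emph{Case (b).} Run Algorithm~\ref{alg:power}, with $m$ given by Lemma~\ref{lem:hadamard} for accuracy $\varepsilon_0$. It uses $O(r_0+\log p)$ sketches, which gives the runtime. Conditioned on the earlier sketches, each sketch acts on at most $k$ fixed vectors. We may therefore assume (R1) on their span. Where we apply Theorem~\ref{thm:stability}, we may also assume (R2) for all its matrices $B_l$, so that \eqref{eq:stability} is at most $2C\ell^3\varepsilon_0+\eta$.

Suppose that $p\ge r_0$. Let $G_y$ be the Gram matrix of the current vectors $y$ of the data points. Let $W$ be the entrywise product of the Gram matrices of the entries of $\mathcal Z$, with $W=J$ for the empty list. We follow the matrix $W\odot G_y^{\odot r}$. By Theorem~\ref{thm:stability}, after line~\ref{line:first} its distortion from $G^{\odot p}$ is at most $2C\ell^3\varepsilon_0+\eta$. In each iteration of the loop,
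\[
G_y^{\odot r}=G_y^{\odot(r\bmod2)}\odot(G_y^{\odot2})^{\odot\lfloor r/2\rfloor}.
\]
The first factor moves into $W$, which remains a correlation matrix. Apply Theorem~\ref{thm:stability} to the unit vectors $y\otimes y$ with exponent $\lfloor r/2\rfloor\ge r_0$, and then (D2). This shows that line~\ref{line:square} causes distortion at most $2C\ell^3\varepsilon_0+\eta$. There are at most $\log_2(2p)$ normalizations in all.

If $p<r_0$, nothing is normalized. By (R1) and the Schur product theorem, $G_y^{\odot p}$ is within a factor $(1\pm\varepsilon_0)^p$ of $G^{\odot p}$ in the positive semidefinite order.

In either case, each of the $O(r_0+\log p)$ merges in line~\ref{line:merge} changes the entrywise product of the Gram matrices in $\mathcal Z$ by a factor $1\pm\varepsilon_0$, for the same reason. By (D1), the total distortion is at most $\varepsilon/4$ if $c'$ is small. By (R1) the outputs have norm at most $1.1$, so none is replaced by $0$. Denote this map by $\phi$.

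\emph{Case (c).} Let $S$ be a sparse sketch that satisfies (R1) with accuracy $\varepsilon/(10p)$. It has $\tO(p^2k/\varepsilon^2)$ rows and $\zeta=\tO(p/\varepsilon)$. Output $\norm{Su}^p\phi(\overline{Su})$. Let $\widetilde G$ and $K_1$ be the Gram matrices of the $Su_i$ and the $\phi(\overline{Su_i})$, and put $D=\diag(\norm{Su_i}^p)$. Then $\hK=DK_1D$. By case (b), $\hK+\eta D^2$ is within a factor $(1\pm\varepsilon/4)^2$ of $\widetilde G^{\odot p}+\eta D^2$. Moreover, $\widetilde G^{\odot p}$ and $D^2$ are within a factor $1\pm\varepsilon/5$ of $G^{\odot p}$ and $I$. So the distortion is at most $\varepsilon$, and the outputs have norm less than $2$.

\emph{Case (a).} If $p<r_0$, use case (c). Otherwise let $S$ be a sparse sketch that satisfies (R1) with accuracy $\varepsilon_0$ and has $m_0\ge16C^2\ell^6k/(\delta\varepsilon^2)$ rows. We can take $m_0=\tO(k/(\varepsilon^2\delta))$ and $\zeta=\tO(1/\varepsilon)$. Output $\phi(\overline{Su})$. Let $Z=(\sum_l\inner{E,B_l}^2)^{1/2}$, for the matrices that Theorem~\ref{thm:stability} gives with exponent $p$. Outside the discarded events, (D1) bounds the distortion by
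\[
\big(1+C\ell^3(\varepsilon_0+Z)+\eta\big)(1+\varepsilon/4)-1\le\varepsilon+2C\ell^3Z .
\]
By \eqref{eq:second}, $\E(2C\ell^3Z)^2\le8C^2\ell^6k/m_0\le\delta\varepsilon^2/2$.
\end{proof}

\subsection{From Small Sets to the Dataset}

The next lemma does not require the embedding to be linear in any feature space.

\begin{lemma}\label{lem:subsets}
Let $K\succeq0$ be $n\times n$, let $\varepsilon,\delta\in(0,1/4]$, and let $N\ge\max(n,\tr(K)/\lambda)$. Let $k\ge C\big(s_\lambda(K)+\log(N/(\varepsilon\delta))\big)$. Let $\hK\succeq0$ be a random matrix with $\tr\hK\le4\tr K$, and suppose that
\[
\E\big(\dist_{\lambda/n}(K_T,\hK_T)-\varepsilon\big)_+^2\le\delta\varepsilon^2\qquad\text{for every $T\subseteq[n]$ with $|T|\le k$.}
\]
Then $\hK$ is an $(18\varepsilon,\lambda)$-spectral approximation of $K$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Put $A=K+(\lambda/n)I$. Draw $T$ and $T'$, independently of each other and of $\hK$, from the determinantal distribution $\Pr[T]=\det(A_T/\lambda)/\det(I+A/\lambda)$. Pad $A_T^{-1}$ with zeros to size $n\times n$. Then
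\[
\E A_T^{-1}=(A+\lambda I)^{-1},\qquad\E\,2^{|T|}=\frac{\det(I+2A/\lambda)}{\det(I+A/\lambda)}\le e^{s_\lambda(A)}\le e^{s_\lambda(K)+1}.
\]
The first identity is~\cite[Theorem 1]{mutny}. For $v\in\R^n$, the vector $v_T=A_T^{-1}(A+\lambda I)v$ is supported on $T$, and the identity gives
\[
\E v_T=v,\qquad\E\norm{v_T}_A^2=\norm v_{A+\lambda I}^2 .
\]
Fix $\hK$ for now. Put $\Delta=\hK-K$ and $z_T=\dist_{\lambda/n}(K_T,\hK_T)$, with $z_\emptyset=0$. Let $z=z_{T\cup T'}$, so that $z\ge\max(z_T,z_{T'})$ by (D2). We claim that
\[
|v_T^\top\Delta v_{T'}|\le(4z+z_Tz_{T'})\,\norm{v_T}_A\norm{v_{T'}}_A .
\]
If $z\le1$, then $-3zA\preceq\Delta\preceq3zA$ on $T\cup T'$, which suffices. If $z>1$, apply Cauchy--Schwarz to $A+\Delta$ and to $A$ separately. This gives the factor $(1+z_T)(1+z_{T'})+1\le4z+z_Tz_{T'}$.

Let $\bar z=(\E_{T,T'}z^2)^{1/2}$. By independence, $\E(z_Tz_{T'})^2\le\bar z^4$. Cauchy--Schwarz over $(T,T')$ now gives, for every $v$,
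\begin{equation}\label{eq:dpp}
|v^\top\Delta v|=|\E\,v_T^\top\Delta v_{T'}|\le(4\bar z+\bar z^2)\norm v^2_{A+\lambda I}\le2(4\bar z+\bar z^2)\norm v_{K+\lambda I}^2 .
\end{equation}
By (D3), $z^2\le5N^2$ always. Also $\Pr[|T|+|T'|>k]\le2^{-k}e^{2s_\lambda(K)+2}\le\delta\varepsilon^2/(5N^2)$. The hypothesis therefore gives $\E_{\hK}\E_{T,T'}(z-\varepsilon)_+^2\le2\delta\varepsilon^2$. By Markov's inequality, with probability at least $1-2\delta$ we have $\E_{T,T'}(z-\varepsilon)_+^2\le\varepsilon^2$. Then $\bar z\le2\varepsilon$, and the factor in \eqref{eq:dpp} is at most $18\varepsilon$.
\end{proof}

\subsection{Sparsifying Positive Polynomials}

\begin{lemma}\label{lem:sparse}
Let $f$ be a positive polynomial of degree at most $P$ and let $D\ge1$ be an integer. One can find a positive polynomial $\widehat f$ with $\deg\widehat f\le\deg f$, $\widehat f(1)=f(1)$ and $\norm{\widehat f-f}_\infty\le2^{-D}f(1)$ in either of the following ways.
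\begin{enumerate}
\item[\rm(i)] From the coefficients of $f$, with $\poly(D)$ operations per nonzero coefficient. Then $\widehat f$ has $O(D\log(2P))$ terms.
\item[\rm(ii)] From a program that computes $f$ from $t$ and non-negative constants with $\tau$ additions and multiplications. This takes $\poly(\tau,D)$ operations, and $\widehat f$ has $\poly(\tau,D)$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Keep the constant term. Group the other exponents by parity and by dyadic interval $[p_1/2,p_1)$. In each group we use Carath\'eodory's reduction. While more than $D$ coefficients $c_p$ are positive, find a linear dependence among $D+1$ of the vectors $(1,p,\dots,p^{D-1})$, and move the coefficients along it until one vanishes. This preserves non-negativity and the moments $\sum_pc_pp^i$ for $i<D$.

Write $|t|=e^{-x}$ with $x\ge0$. Within a group, the sign of $t^p$ is constant, and
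\[
|t|^p=e^{-xp_1}\sum_{i\ge0}\frac{(x(p_1-p))^i}{i!}.
\]
The terms with $i<D$ form a polynomial in $p$ of degree less than $D$, so their weighted sum is preserved. Since $0\le p_1-p\le p_1/2$, the other terms add up to a number in $[0,2^{-D}]$. Summing over the groups gives the error bound for $t\neq0$, and continuity covers $t=0$.

(ii) Run the program and apply (i), with $D+\tau$ in place of $D$, after each operation. All degrees are at most $2^\tau$, and all values at $t=1$ are exact. Measure the error of each intermediate polynomial relative to its value at $1$. The error of a sum or product is at most the sum of the errors of its operands. So after $j$ operations the error is at most $(2^j-1)2^{-D-\tau}$.
\end{proof}

\subsection{Combining the Monomials}

\begin{proof}[Proof of Theorem~\ref{thm:dot}]
Apply Lemma~\ref{lem:sparse}(i) with $D=\lceil\log_2(4N^2)\rceil$. This leaves $\tr K$ unchanged and changes $K$ by at most $2^{-D}\tr K\le\lambda/(4N)$ in operator norm. By (D4), after halving $\varepsilon$ and increasing $s$ by one, we may assume that $f=\sum_pc_pt^p$ has $\tau=O(\log N\log(2P))$ terms.

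Take $k=O(s+\log N)$ as Lemma~\ref{lem:subsets} requires for the parameters $\varepsilon/18$ and $\delta/2$. Let $\phi_0=1$. For $p\ge1$, take $\phi_p$ from Lemma~\ref{lem:monomial} with parameters $k$, $\varepsilon/18$, $\delta/(2\tau)$ and $\eta=N^{-2}$. Define
\[
\psi(x)=w(x)\bigoplus_{p:\,c_p>0}\sqrt{c_p}\,\phi_p(\overline x).
\]
The dimension and the runtimes follow from Lemma~\ref{lem:monomial}, and $\tr\hK\le4\tr K$.

Fix $T$ with $|T|\le k$, and let $z$ be the largest of the distortions of the maps $\phi_p$ on $T$. Bounding a maximum by a sum gives $\E(z-\varepsilon/18)_+^2\le(\delta/2)(\varepsilon/18)^2$. Multiply the inequalities \eqref{eq:dist} for $\phi_p$ by $c_p$, add them, and conjugate by $\diag(w(x_i))$. The result is \eqref{eq:dist} for $K_T$ and $\hK_T$, with $\eta I$ replaced by
\[
\eta f(1)\diag(w(x_i)^2)\preceq\eta\tr(K)\,I\preceq(\lambda/n)I .
\]
Enlarging the regularizer preserves \eqref{eq:dist}, so $\dist_{\lambda/n}(K_T,\hK_T)\le z$. Lemma~\ref{lem:subsets} completes the proof.
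\end{proof}

\section{Proof of Theorem~\ref{thm:ntk} and Its Corollaries}\label{app:ntk}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Let $\tk$ be the approximant and put $\nu=N^{-4}/10$. Then $F=F_{\tk}$ is a positive polynomial. On $[-1,1]$ the map $\tk$ is $1$-Lipschitz and takes values in $[-1,1]$. By induction, $\norm{\tk^{\circ h}-\kappa^{\circ h}}_\infty\le h\norm{\tk-\kappa}_\infty$. By Definition~\ref{def:approx}, replacing $\kappa$ by $\tk$ changes each factor in \eqref{eq:ntk} by at most $\nu$. All factors lie in $[-1,1]$, so
\[
\norm{F-F_\kappa}_\infty\le(L+1)^2\nu\le N^{-2}/10 .
\]

The degree of $F$ can be exponential in $L$, but its high-degree coefficients are small. Put $\gamma=1/(8qL)$. For $0\le z\le2\gamma$ we have $\tk'(1+z)\le(1+z)^q\le e^{1/(4L)}$, and hence $\tk(1+z)\le1+ze^{1/(4L)}$. By induction, $\tk^{\circ h}(1+\gamma)\le1+\gamma e^{h/(4L)}\le1+2\gamma$ for $h\le L$. Therefore
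\[
F(1+\gamma)\le(L+1)(1+2\gamma)e^{1/4}\le2(L+1).
\]
The coefficients of $F$ of degree above $P$ thus sum to at most $2(L+1)(1+\gamma)^{-P}$. This is at most $N^{-2}/10$ for some $P=O(qL\log N)$. Let $f$ be the truncation of $F$ at degree $P$. Arithmetic modulo $t^{P+1}$ computes it in $\poly(q,L,\log N)$ operations.

Let $K'$ be the kernel matrix of $f$ with $w(x)=\norm x$. Then
\[
\norm{K-K'}\le\norm X_F^2\,\norm{f-F_\kappa}_\infty\le\lambda/(5N),\qquad\tr(K')/\lambda\le(L+1)N\le N^2 .
\]
Apply Theorem~\ref{thm:dot} to $f$ with parameters $\varepsilon/2$, $s+1$ and $N^2$, and then apply (D4). For the NNGP kernel, keep only the summand $h=L$ throughout.
\end{proof}

The next proof uses a tail bound. If $g(t)=\sum_jg_jt^j$ with $g_j\ge0$ and $g(1)<\infty$, then $1-(1-1/P)^j\ge1/2$ for $j\ge P$, and so
\begin{equation}\label{eq:tail}
\sum_{j\ge P}g_j\le2\big(g(1)-g(1-1/P)\big).
\end{equation}

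\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Let $\tk$ be a positive polynomial with $\tk(1),\tk'(1)\le1$. By H\"older continuity, it is an $(N^{-4}/10,L)$-approximant once $\norm{\tk-\kappa}_\infty$ and $\norm{\tk'-\kappa'}_\infty$ are at most $N^{-C'}$, for a constant $C'$ that depends on $\kappa$. For the Taylor truncation at degree $q$, both errors are at most $\sum_{j>q}ja_j$. By \eqref{eq:tail} this is at most $2(\kappa'(1)-\kappa'(1-1/q))$. So $q=N^{O(1)}$ suffices.

For the normalized Gaussian, $q=O(\log N)$ suffices, which gives the preprocessing bound. In the other examples, $\kappa(0),\kappa'(0)\ge0$, $\kappa(1)=\kappa'(1)=1$, and $\kappa''$ is a non-negative multiple of $(1-t^2)^{-1/2}$. The hypotheses therefore hold with H\"older exponent $1/2$. It remains to speed up the preprocessing for these kernels.

We use Goldschmidt's iteration for the inverse square root. Let $z_0=t^2$ and $z_{j+1}=(3z_j^2+z_j^3)/4$. Then $1-z_{j+1}=(1-z_j)(1+z_j/2)^2$, and hence
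\begin{equation}\label{eq:gold}
(1-z_0)^{-1/2}=g_i\cdot(1-z_i)^{-1/2},\qquad g_i=\prod_{j<i}(1+z_j/2).
\end{equation}
The polynomial $z_i$ is positive and divisible by $z_0^{2^i}$. So the coefficients of $g_i$ lie between $0$ and those of $(1-z_0)^{-1/2}$, and they agree with the latter below degree $2^i$. Also $\deg g_i<3^i$ and $g_i(1)=(3/2)^i$. Take $i$ and $D$ to be large multiples of $\log N$ and apply Lemma~\ref{lem:sparse}(ii) to $g_i$. Multiply by the constant in $\kappa''$, integrate twice term by term, and add $\kappa(0)+\kappa'(0)t$. Divide by the smallest factor at least $1$ that ensures $\tk(1),\tk'(1)\le1$. The result is an approximant $\tk$ of degree $q=N^{O(1)}$ with $\poly(\log N)$ terms.

By repeated squaring, $F=F_{\tk}$ has a program of length $\poly(L,\log N)$. Lemma~\ref{lem:sparse}(ii) gives $\widehat F$ with $\norm{\widehat F-F}_\infty\le N^{-2}/100$ in $\poly(L,\log N)$ operations. Since $\tk''(1)\le q$, we have $F'(1)\le(L+1)(1+qL)$. By \eqref{eq:tail}, the coefficients of $\widehat F$ of degree at least $P$ sum to at most $N^{-2}/50+2F'(1)/P$. Deleting them for a suitable $P=N^{O(1)}$ leaves a positive polynomial within $N^{-2}/10$ of $F$. Use it as $f$ in the proof of Theorem~\ref{thm:ntk}.
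\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
Let $M=N^{O(1)}$ be a large integer and put $u(x)=\overline{(x,\sqrt2M)}\in\R^{d+1}$. The point $\sqrt2M\,u(x)$ is within $N^2/(2M)$ of $(x,\sqrt2M)$. So $t=\inner{u(x),u(y)}$ satisfies
\[
2M\sqrt{1-t}=\sqrt2M\,\norm{u(x)-u(y)}=\norm{x-y}\pm N^2/M .
\]
We have $|(1-z/j)^j-e^{-z}|\le1/j$ for $0\le z\le j$. Hence, up to an error $O(N^2/M)$, the Gaussian kernel equals $t^{2M^2}$ and the Laplace kernel equals $(1-\sqrt{1-t})^{2M}$.

The first is a monomial. For the second, note that $1-\sqrt{1-t}=\frac12\int_0^t(1-z)^{-1/2}\,dz$. As in the previous proof, \eqref{eq:gold} with $z_0=t$ gives a positive polynomial within $M^{-2}$ of this function, with degree $N^{O(1)}$ and $\poly(\log N)$ terms. Its $2M$-th power is within $O(1/M)$ of $(1-\sqrt{1-t})^{2M}$, and Lemma~\ref{lem:sparse}(ii) sparsifies that power in $\poly(\log N)$ operations.

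In both cases the kernel matrix changes by $O(N^3/M)$ in operator norm. Since $\lambda\ge\tr(K)/N\ge1/N$, this is at most $\lambda/(4N)$ when $M$ is large enough. Apply Theorem~\ref{thm:dot} to the points $u(x_i)$ with $w=1$, and then apply (D4).
\end{proof}

\end{document}
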